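# How Many Unfoldings Does Folding Need? A Sharp Threshold for Segmentation by One Recursive Equation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Kitzelmann, Schmid, Mühlpfordt and Wysotzki fold a finite term into a recursive program scheme by first searching, with backtracking, for a segmentation. We study the complexity of this search. A term with $N$ positions on its recursion paths is to be segmented by one equation without nested calls. It must contain $k$ complete unfoldings and may continue incompletely beyond them. Let $\theta=1+\sqrt2$. For $k\ge 1+\sqrt{\log_\theta N}$ we solve the problem in polynomial time. With the signature as part of the input, it is NP-complete for every fixed $k\ge2$. At $k=\lfloor(1-\varepsilon)\sqrt{\log_\theta N}\rfloor$ it has no quasi-polynomial algorithm unless every problem in NP has one. The constant comes from an exact periodicity theorem involving the Pell numbers $P_k$. Among equations whose recursion branches at the root, $k$ complete unfoldings determine the infinite recursion structure for up to $2P_k$ recursion points, but not for $2P_k+1$. The NP-hardness extends to systems without nested calls or mutual recursion in which every equation must recur in the given terms.

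**Index Terms**—Folding, Segmentation, Periodicity of Trees, Lower Bounds.

## I. INTRODUCTION

Summers [2] infers a recursive program from repetitions in a finite trace. Kitzelmann, Schmid, Mühlpfordt and Wysotzki [1] carry this idea over to arbitrary term algebras, tree recursion and incomplete unfoldings; see also [3]. Their method first chooses the positions of the recursive calls, which cut the term into segments. The program body and the substitutions are then read off from these segments. The choice is made by backtracking, and two complete segments count as evidence of recurrence.

For one linear recursive equation this choice is easy. The recursion paths form a word, all candidates can be tried, and by the theorem of Fine and Wilf [4] two complete repetitions determine the continuation. One might hope that some fixed number of complete unfoldings does the same for tree recursion. We show that no fixed number does, and we determine how many are needed.

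First, we give a polynomial-time algorithm that segments a term containing $k$ complete unfoldings of an equation with at most $P_k+P_{k-1}$ recursion points. If the recursion branches at the root, it handles $2P_k=2,4,10,24,\dots$ recursion points (Theorem 1). Second, with one more recursion point the term need not determine the answer (Theorem 2). Third, this ambiguity can hide a graph coloring (Theorem 3). The resulting upper and lower bounds meet at $k\sim\sqrt{\log_\theta N}$, including the constant (Theorem 4). Finally, the induction problem of [1] is NP-hard even with sub-schemes, provided that each equation must be recurrent, as it is in their procedure (Theorem 5). The positive results concern segmentation by a single equation. The hardness results use a growing signature.

The closest combinatorial work is that of Giammarresi, Mantaci, Mignosi and Restivo [5], who define periods of labeled trees and prove a Fine–Wilf theorem by means of right congruences. We know of no earlier sharp bound on the number of complete unfoldings, and of no earlier hardness result for segmentation. Our algorithm borrows two ideas from words: the link between unbordered factors and periods [6], and repeated recoding at the occurrences of a prefix [7].

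Hardness is known for finding small consistent automata [8], [9], for pseudoperiods of words [10], and for learning recursive logic programs from examples [11]. Using test words to keep two states apart is a standard device of automaton identification, and we use it too. Here, however, no size bound is imposed on the solution, and the solution must be written out in the input, $k$ levels deep. A reduction has to write it there without knowing it.

## II. BASIC TERMINOLOGY

### A. Frames

Every *label* has a finite nonempty set of *directions*. A *frame* $\sigma$ is a labeling of a nonempty prefix-closed set of words, its *nodes*, such that $vi$ is a node only if $i$ is a direction of $\sigma(v)$. If $i$ is such a direction and $vi$ is not a node, then $vi$ is a *hole*, displayed as $\Omega$. Nodes and holes are *positions*. The root is $\lambda$, and $|v|$ is the depth of $v$. A node *branches* if it has at least two directions.

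We write $\sigma|_p$ for the subframe at node $p$. A frame $s$ is a *prefix* of $\sigma$, written $s\le\sigma$, if each node of $s$ is a node of $\sigma$ with the same label. It *occurs at* $p$ if $s\le\sigma|_p$. Prefixes of a common frame have a union. The frame $s[u\leftarrow s']$ results from filling the hole $u$ with $s'$.

The *weight* of a finite frame is its number of holes minus one. Equivalently, a node with $d$ directions contributes $d-1$, so the weights of disjoint parts add up.

### B. Unfoldings

The product $ss'$ fills all holes of $s$ with $s'$. For a finite frame $t$ this defines the powers $t^k$ and the *infinite unfolding* $t^\omega$. Let $U(t)$ be the set of holes of $t$, also called its *recursion points*. The frame $t^\omega$ consists of copies of $t$, its *segments*, which start at the *unfolding points* $U(t)^*$. We have $t^\omega|_u=t^\omega$ at each unfolding point $u$. The segments starting in $U(t)^{i-1}$ form *round* $i$.

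**Pell numbers.** The sequences $P_k$ and $Q_k$ satisfy $x_{k+1}=2x_k+x_{k-1}$, with $P_0=0$ and $P_1=Q_0=Q_1=1$. By induction, for $k\ge1$ and $\theta=1+\sqrt2$,
$$Q_k=P_k+P_{k-1},\qquad 2P_k=Q_k+Q_{k-1},\qquad \theta^{k-1}\le Q_k\le\theta^k .$$

## III. THE SEGMENTATION PROBLEM

An *initial program* in [1] is a ground term in which $\Omega$ marks the places where unfolding stopped. Its frame consists of the proper ancestors of the occurrences of $\Omega$. The label of such a node records its symbol and which of its arguments contain $\Omega$. These arguments are its directions.

Consider an equation that calls only itself, has no nested calls, and has a body that is not just a call. We obtain its frame $t$ by replacing the calls in its body with $\Omega$. In [1], an $\Omega$ may stand only for a subterm containing $\Omega$. Hence, if the equation explains an initial program with frame $T$, then $T\le t^\omega$, whatever the parameters and substitutions are.

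**Definition 1 (Segmentation)** A finite frame $t$ is a *segmentation* of a finite frame $T$ if $t\le T\le t^\omega$. It is *recurrent* if $t$ also occurs in $T$ at some $u\in U(t)$. It is *$k$-fold* if $t^k\le T$.

Recurrent segmentations are the valid recurrent segmentations of [1, Def. 4] without sub-scheme positions. A $k$-fold segmentation with $k\ge2$ is recurrent.

**Definition 2 (Segmentation Problem)** Given $k$ and a frame $T$ with $N$ positions, decide whether $T$ has a $k$-fold segmentation.

## IV. A SIMPLE EXAMPLE

Let $f$ have the directions $a,b$, and let $g$ have the single direction $b$. Consider
$$t=f(g(f(g(\Omega),f(\Omega,\Omega))),\Omega),\qquad t'=t[ab^3\leftarrow f(g(\Omega),\Omega)].$$
Their infinite unfoldings $R$ and $R'$ satisfy
$$R=f(g(Z),R),\qquad Z=f(g(R),f(R,R)),$$
$$R'=f(g(Z'),R'),\qquad Z'=f(g(R'),f(R',Y)),\qquad Y=f(g(R'),R').$$

The frame $t$ is a prefix of both $R'$ and $Y$, and these are the only subframes of $R'$ at the holes of $t$. Therefore $t^2\le R'$. Likewise $t'$ is a prefix of both $R$ and $Z$, which gives $t'^2\le R$. So $t$ and $t'$ are both 2-fold segmentations of $t^2\cup t'^2$. Yet at position $ab^3ab^2a$, the frame $R$ has label $f$ and $R'$ has label $g$.

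The two frames have four and five recursion points. Theorem 1 shows that, with a branching root, this cannot happen if both have at most four.

## V. FINDING A SEGMENTATION

### A. Unbordered Prefixes

Let $\sigma=s^\omega$ with $s$ finite. A finite prefix $\Pi$ of $\sigma$ is *unbordered* if $\Pi|_v\not\le\sigma$ for every node $v\ne\lambda$ of $\Pi$. The root alone is unbordered, and so is the union of two unbordered prefixes. An unbordered prefix has no node in $U(s)$, so it is a prefix of $s$. Hence there is a greatest one, which we call the *core* of $\sigma$.

**Lemma 1 (Core)** Let $\Pi$ be the core of $\sigma$, and let it occur at $p$.

(a) $\Pi$ does not occur at $pv$ for any node $v\neq\lambda$ of $\Pi$.

(b) $\sigma(pv)=\sigma(\lambda)$ for every hole $v$ of $\Pi$.

(c) $\Pi$ can be computed in polynomial time from any finite $S$ with $s\le S\le\sigma$, without knowing $s$.

**Proof:** Call a finite frame $C$ *foreign* if none of its subframes $C|_v$, including $C$ itself, is a prefix of $\sigma$. We claim that a foreign frame occurring in $\sigma$ has fewer nodes than $\Pi$. Choose an occurrence at a position $z$ of least depth, so that $z\ne\lambda$. This occurrence and the ancestors of $z$ form a prefix $\Pi'$ of $\sigma$. If $z=vz'$ with $v\ne\lambda$, then $\Pi'|_v\le\sigma$ would give an occurrence of $C$ at the shorter position $z'$. At and below $z$, foreignness applies. Thus $\Pi'$ is unbordered, which proves the claim.

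(a) Otherwise $C=\Pi\cup\Pi|_v$ occurs at $pv$. Every subframe of $C$ has a prefix $\Pi|_y$ with $y\neq\lambda$. So $C$ is foreign, although it has at least as many nodes as $\Pi$.

(b) Otherwise form $C$ by adding to $\Pi$ the node $v$ with label $\sigma(pv)$. Then $C$ occurs at $p$, and $C|_y\not\le\sigma$ for all $y\ne\lambda$. So $C$ is foreign or an unbordered prefix. Both are impossible, since it is larger than $\Pi$.

(c) Start with $C=S$. As long as $C|_v\le S$ for some node $v\ne\lambda$, delete the subframe at $v$. No node of $\Pi$ is ever deleted, since the first such deletion would give $\Pi|_v\le C|_v\le\sigma$.

Suppose that at the end $C|_v\le\sigma$ for some $v\ne\lambda$. Let $y$ be a deepest node of $C|_v$ in $U(s)^*$. Then $C|_{vy}\le\sigma$, and $C|_{vy}$ has no node in $U(s)$. Hence $C|_{vy}\le s\le S$, and another deletion is possible. So the final $C$ is unbordered and equals $\Pi$. ∎

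### B. Marking the Candidates

Fix a frame $t$ with $r\ge2$ holes, and put $\tau_{-1}=t^\omega$. Let $\Pi_0$ be the path from the root to the first branching node, inclusive. For $j\ge0$ define:

- $M_j$, the set of nodes at which $\Pi_j$ occurs in $\tau_{j-1}$;
- $\tau_j$, obtained from $\tau_{j-1}$ by giving the nodes of $M_j$ a fresh label $\langle j\rangle$ with unchanged directions;
- $\Pi_{j+1}$, the core of $\tau_j$.

The new label of a node depends only on the subframe at that node. So $\tau_j$ is the infinite unfolding of a relabeled copy of $t$, and
$$M_0\supseteq M_1\supseteq\dots\supseteq U(t)^*.$$
A *$j$-block* is the node set of an occurrence of $\Pi_j$ in $\tau_{j-1}$. Blocks have two properties.

**(B1)** *A $j$-block contains no node of $M_j$ except its top.* For $j\geq1$ this is Lemma 1(a). For $j=0$, a second occurrence would reach a branching node too early. Consequently the $j$-blocks are disjoint, each lies within one segment, and they all carry the same labels in $\tau_j$.

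**(B2)** *The holes of a $(j+1)$-block lie in $M_j$.* This is Lemma 1(b). By (B1), any $i$-block with $i\le j$ whose top lies in $\Pi_{j+1}$ is therefore contained in $\Pi_{j+1}$.

Call step $j+1$ *proper* if $\Pi_{j+1}$ has more nodes than $\Pi_j$. Call it *simple* if only the root of $\Pi_{j+1}$ has label $\langle j\rangle$. Let $w_j$ be the weight of $\Pi_j$, and put $w_{-1}=0$. Note that $1\le w_j\le r-1$ for $j\ge0$.

**Lemma 2 (Growth)** Let $j\ge0$.

(a) Suppose step $j+1$ is not proper, and let $t_*$ be the prefix of $t$ with the nodes of $\Pi_j$. Then $t_*^\omega=t^\omega$, and $t_*^k\le t^k$ for all $k$.

(b) If step $j+1$ is proper, then $w_{j+1}\ge w_j+w_{j-1}$. If moreover it is not simple, then $w_{j+1}\ge2w_j+w_{j-1}$.

**Proof:** (a) Every $j$-block is now a $(j+1)$-block, so its holes lie in $M_j$. The $j$-blocks therefore partition $t^\omega$. Replacing the fresh labels by the original root label turns each of them into $t_*$. Thus $t_*^\omega=t^\omega$ and $U(t)\subseteq M_j=U(t_*)^*$. This inclusion gives $t_*^k\le t^k$.

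(b) Let $p$ be a deepest node of $M_j$ in $\Pi_{j+1}$. The $j$-blocks at $\lambda$ and at $p$ lie in $\Pi_{j+1}$, and they are distinct if the step is not simple. This settles $j=0$.

For $j\ge1$, some hole $q$ of the $j$-block at $p$ is a node of $\Pi_{j+1}$. If $p=\lambda$, this holds because the step is proper. If $p\neq\lambda$, it holds because $\Pi_{j+1}|_p$ would otherwise be a prefix of $\tau_j$. By (B2), a $(j-1)$-block starts at $q$ and lies in $\Pi_{j+1}$. It is disjoint from the blocks already counted. ∎

### C. Working from a Finite Frame

Suppose that $t$ is an unknown $k$-fold segmentation of $T$. The difficulty is that $\Pi_j$ can be absent from a node of $T$ merely because $T$ ends too soon.

**Method.** We compute partial labelings $L_j$ of the nodes of $T$. Let $L_{-1}=T$, and read off $\Pi_0$ from $T$. Given $L_j$ and $\Pi_{j+1}$, treat the nodes $p$ in the domain of $L_j$ as follows.

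1. *Accept* $p$ if $L_j(pv)$ is defined and equal to $\Pi_{j+1}(v)$ for all nodes $v$ of $\Pi_{j+1}$. Put $L_{j+1}(p)=\langle j+1\rangle$.
2. *Reject* $p$ if $\Pi_{j+1}$ has a node $v$ such that $L_j(pv)$ is defined and differs from $\Pi_{j+1}(v)$, or such that $v\ne\lambda$ and $pv$ is accepted. Put $L_{j+1}(p)=L_j(p)$.

Elsewhere $L_{j+1}$ is undefined. By induction and (B1), $L_j$ agrees with $\tau_j$ on its domain.

For an integer $i$, a labeling has *reach* $i$ if it is defined on rounds $1,\dots,i$ of $t^\omega$. It has reach $i+\frac12$ if it is also defined at the unfolding points that start round $i+1$.

**Lemma 3 (Reach)** Let $i\ge1$ be an integer. If $L_j$ has reach $i$, then $L_{j+1}$ has reach $i-\frac12$. If $j\ge0$, $L_j$ has reach $i+\frac12$, and step $j+1$ is simple, then $L_{j+1}$ has reach $i$.

**Proof:** A block lies within one segment, so all nodes of $M_{j+1}$ in the first $i$ rounds are accepted. This includes the unfolding points that start these rounds.

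Let $p\notin M_{j+1}$ lie in the first $i-1$ rounds or, for the second claim, in the first $i$ rounds. Choose a node $v$ of $\Pi_{j+1}$ with $\tau_j(pv)\ne\Pi_{j+1}(v)$. If $pv$ lies in the segment of $p$, then $L_j(pv)$ is defined and $p$ is rejected. Otherwise let $pv'$ be the first unfolding point after $p$ on the way to $pv$. For the first claim, $pv'$ is accepted. For the second, $L_j(pv')=\langle j\rangle\ne\Pi_{j+1}(v')$. In both cases $p$ is rejected. ∎

The algorithm keeps track of a guaranteed reach $\rho_j$. If the root branches, then $\Pi_0$ is a single node and $\rho_0=k$. Otherwise $\rho_0=k-\frac12$. Following Lemma 3, put
$$\rho_{j+1}=\begin{cases}\rho_j-\frac12&\text{if $\rho_j$ is an integer or step $j+1$ is simple,}\\ \rho_j-1&\text{otherwise.}\end{cases}$$

While $\rho_j\ge1$, Lemma 1(c) yields $\Pi_{j+1}$ from the largest prefix on which $L_j$ is defined. The algorithm stops when a step is not proper or when $\rho_j=\frac12$. It returns the prefix of $T$ with the nodes of the last $\Pi_j$. On inputs where an operation is undefined, it fails. There are at most $N$ proper steps, so the running time is polynomial on every input.

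**Theorem 1 (Periodicity Theorem)** Let $t$ be a $k$-fold segmentation of $T$ with $r\ge2$ recursion points. Suppose that $r\le Q_k$, or that the root branches and $r\le2P_k$. Then the algorithm returns a $k$-fold segmentation $t_*$ of $T$ with $t_*^\omega=t^\omega$. In particular, all such $t$ have the same infinite unfolding.

**Proof:** Let the algorithm stop at index $j$. By Lemma 2(a) it suffices to show that step $j+1$ is not proper. Suppose it is. Then $\rho_j=\frac12$, and all earlier steps were proper.

At reach $k-\frac12$, the pair consisting of the current and the previous weight is componentwise at least $(1,0)$. If the root branches, it is at least $(1,1)$. From one non-integer reach to the next, the algorithm makes either one non-simple step or two steps. By Lemma 2(b), in both cases the pair $(w,w')$ grows to at least $(2w+w',w)$.

This happens $k-1$ times. So $(w_j,w_{j-1})$ is at least $(P_k,P_{k-1})$, and at least $(Q_k,Q_{k-1})$ if the root branches. Hence $r-1\ge w_{j+1}\ge w_j+w_{j-1}$ is at least $Q_k$, respectively $2P_k$. This contradicts the assumption on $r$.

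The last statement holds because the output depends only on $T$ and $k$. ∎

## VI. HIDING A SEGMENTATION

### A. Two Tiles That Are Hard to Tell Apart

Fix a finite frame $F$, the *cell*. Its root has label $f$, and $a$ and $b$ are holes directly below the root. No other node has label $f$ or $g$. Any further holes are *side holes*. As before, $g$ has the single direction $b$. Put $\ell_0=0$, $\ell_j=2j-1$ for $j\ge1$, and $e_j=ab^{\ell_j}$. Define
$$A_0=F,\qquad A_1=F[a\leftarrow g(\Omega)],\qquad A_{j+1}=A_j\big[e_j\leftarrow A_j[b\leftarrow A_{j-1}]\big]\quad(j\ge1).$$
Both $b$ and $e_j$ are holes of $A_j$, and $A_j$ contains $Q_j$ cells.

Fix $m\ge1$, and call $A=A_m$ and $B=A_{m-1}$ *tiles*. A *tiling* is an infinite frame built by starting with a tile and filling every hole with a tile. A *start* is the top of a tile. A start other than the root is *plain* unless it fills a side hole or the hole $e_m$ of a tile $A$.

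**Types.** Nodes labeled $g$ have type $-1$, and the root of $A_j$ has type $j$. When $A_{j+1}$ is formed, all nodes except its root keep their types. Put $\psi(2i-1)=i$ and $\psi(2i)=i-1$. Induction on the definition gives the following rule in every tiling.

**(R)** *Let $q$ have type $j\ge0$. For $i<\ell_j$, the node $qab^i$ lies in the same tile and has type $\psi(i)$. For $i\ge\ell_j$, it is a start, and this start is plain if $j<m$.*

A *first difference* of two frames is a node at which their labels differ while they agree at all proper ancestors.

**Lemma 4 (Delay)** Let $v$ be a first difference of two tilings. At some proper ancestor $q$ of $v$, one tiling starts $A$ and the other starts $B$. After $q$ and up to $v$ inclusive, the former has at least $m-1$ plain starts on the path, and the latter has at least $m$.

**Proof:** Let $q$ be the last common start on the path to $v$. Since starts have label $f$, we have $q\ne v$. Taking direction $b$ at $q$ leads to another common start. So does taking a direction other than $a,b$ at the root of any cell, after passing only identical labels. Hence
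$$v=q\,ab^{i_1}\cdots ab^{i_n}.$$
Put $q_l=q\,ab^{i_1}\cdots ab^{i_l}$. At $q_n=v$ the labels are $f$ and $g$. The two types differ at every $q_l$: by (R), equal types at $q_l$ would give equal types or a common start at $q_{l+1}$. In particular, the types at $q$ are $m$ and $m-1$.

At each $q_l$, call the tiling with the smaller type *low* and the other *high*. We show by downward induction on $l$ that, if the low type is $j$, then after $q_l$ the low tiling has at least $j+1$ plain starts and the high tiling at least $j$. For $l=n$ we have $j=-1$, and there is nothing to prove.

Let $l<n$, let $0\le j<j'$ be the types at $q_l$, and let $i=i_{l+1}$. At $q_{l+1}$ there are neither equal types nor a common start, so $\ell_j\le i<\ell_{j'}$. The low tiling passes $h=i-\ell_j+1\ge1$ plain starts and arrives at a type of at least $m-1$. The high tiling arrives at type $\psi(i)\le m-1$. So the two exchange roles.

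The formerly high tiling has at least $\psi(i)+1\ge j$ plain starts. The formerly low one has at least $h+\max(\psi(i),0)$. This is at least $j+1$ in each of the following cases:

- $j=0$, because $h\ge1$;
- $j\ge1$ and $i=2j-1$, because $h=1$ and $\psi(i)=j$;
- $j\ge1$ and $i\ge2j$, because $h\ge2$ and $\psi(i)\ge j-1$.

Taking $l=0$ proves the lemma. ∎

**Lemma 5 (Separation)** Let $z=ab^{2m-2}\,ab^{2m-4}\cdots ab^2\,a$. In tilings whose plain starts all carry $A$, the labels along $z$ from a start depend only on the tile at that start. The final label is $f$ for one tile and $g$ for the other.

**Proof:** For $0\le j<m$, rule (R) shows that $ab^{2j}$ takes type $m$ to type $j-1$ and type $j$ to type $m$. It also determines the labels on the way. So $z$ takes the pair of types $\{m,m-1\}$ to $\{m,-1\}$. ∎

**Theorem 2 (Ambiguity Theorem)** For every $k\ge1$ there is a finite frame over one binary and one unary label, with a branching root, that has two $k$-fold segmentations with different infinite unfoldings. They have $Q_k+1$ and $2P_k+1$ recursion points.

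**Proof:** Take $F=f(\Omega,\Omega)$, $m=k$, $t=A$ and $t'=A[e_m\leftarrow B]$. Their weights are $Q_k$ and $Q_k+Q_{k-1}=2P_k$. In both infinite unfoldings, plain starts are unfolding points. By Lemma 5, the unfoldings differ along $e_mz$.

Let $v$ be a first difference, and let $q$ be as in Lemma 4. Only $t'^\omega$ contains the tile $B$, and not at the root. So $q$ lies in round at least $2$ of $t^\omega$, and $v$ lies in round at least $2+(k-1)$. In $t'^\omega$, the node $v$ lies in round at least $1+k$. Thus $t^k\le t'^\omega$ and $t'^k\le t^\omega$, and $t^k\cup t'^k$ is the required frame. ∎

So Theorem 1 is exact for branching roots. Since $2P_k<Q_{k+1}$, its general bound is within one round of the optimum.

### B. Encoding a Coloring

Let $\Gamma=(V,E)$ be a graph with $n\ge2$ vertices, let $1\le c\le n$, and let $K\ge2$. Put $d=2c$ and $m=K+1$.

**Method.** The color of a vertex will be the length of a recursion point. By Lemma 4, the first $K$ rounds look the same for all colorings, so we can write them down. We then attach long paths that test the coloring. Two extra labels, placed at fixed depths, exclude unintended segmentations.

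**Candidates.** The label $f$ now has the directions $a,b,\sharp,\gamma,\eta$ and one direction for each vertex. In the cell, $\gamma$ and $\eta$ lead to nodes labeled $h_1$ and $h_2$, each with a hole in its single direction $b$. All other directions of $f$ lead to holes.

Let $\kappa:V\to\{1,3,\dots,d-1\}$ be any map, and put $\kappa(\sharp)=d$. Let $S_\kappa$ consist of $\lambda$ and all words $\xi w$ over $V\cup\{\sharp\}$ such that $\xi$ is a letter, $w$ has at most one occurrence of a vertex, and $|\xi w|<\kappa(\xi)$. This set is prefix-closed. The frame $t_\kappa$ has the tile $B$ at $\sharp^{d-1}$ and the tile $A$ at every other word of $S_\kappa$.

These tiles are joined at side holes, so every plain start of $t_\kappa^\omega$ is an unfolding point. Since $|S_\kappa|=O(n^4)$, the frame $t_\kappa$ has $O(n^5\theta^K)$ positions. Its depth is $O(c+K^2)$.

**The base.** Consider a product $t_{\kappa_1}\cdots t_{\kappa_K}$, and extend it to a tiling by further such factors. By Lemma 4, a first difference with any other tiling comes after at least $K$ plain starts, and hence outside the first $K$ factors. So the product is a prefix of *every* tiling.

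Let $T_0$ be the union of the $c^K$ products in which each $\kappa_i$ is constant on $V$. A path through $t_\kappa$ depends on $\kappa$ only through the value at its first letter. Therefore
$$t_\kappa^K\le T_0\le t_\kappa^\omega\quad\text{for every }\kappa. \tag{1}$$
Let $M$ be the greatest depth of a node of $T_0$, plus two. Then $M=O(cK^3)$.

**The tests.** An *edge word* is a word $x\sharp^{s-1}y\sharp^{s-1}$, where $1\le s\le M$ and $\{x,y\}\in E$, taken in either order. The *tests* are $z_0=\sharp^{d-1}z$ and all words $wz_0$ with $w$ an edge word.

For a node $p$ of $T_0$, put $\hat p=p\,b^{M-1-|p|}\gamma b$. We obtain $T$ from $T_0$ by adding all nodes on the paths
$$\hat p\;b^i\;\zeta\;b^{l}\eta\qquad(p\text{ a node of }T_0,\quad 0\le i<M,\quad \zeta\text{ a test}).$$
The padding lengths $l\ge1$ are chosen so that all these paths end at one depth $M'=O(cK^3)$.

Added nodes entered by $b$, by $\sharp$ or by a vertex get label $f$. Those entered by $\gamma$ or $\eta$ get $h_1$ or $h_2$. Along the suffix $z$ of a test we use the labels of Lemma 5, those of $B$ for the test $z_0$ and those of $A$ for all other tests. These rules are consistent with each other and with $T_0$. They give two properties.

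**(T1)** Every subframe of $T$ contains $h_2$. Outside $T_0$, this label occurs only at depth $M'$.

**(T2)** All nodes of depth $M$ have label $h_1$, and no deeper node has this label.

**Theorem 3 (Coloring Theorem)** The frame $T$ has at most $\theta^{K^2}n^{O(K)}$ positions and can be constructed in time polynomial in this bound. Moreover:

(a) If $\Gamma$ is $c$-colorable, then $T$ has a $K$-fold segmentation.

(b) If any subframe of $T$ has a recurrent segmentation, then $\Gamma$ is $M$-colorable, where $M=O(cK^3)$.

**Proof:** The base has at most $c^K\big(O(n^5\theta^K)\big)^K$ positions. The tests multiply this by a polynomial in $n$ and $K$.

(a) Let $\kappa$ be a proper coloring. By (1), it remains to check the added labels in $t_\kappa^\omega$. All nodes $\hat pb^i$ are unfolding points, and $\sharp^{d-1}$ leads from an unfolding point to the top of $B$. By Lemma 5 it suffices to show that $w\sharp^{d-1}$ leads to the top of $A$ for each edge word $w=x\sharp^{s-1}y\sharp^{s-1}$.

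Every node along $w\sharp^{d-1}$ is a start, and a segment entered with the letter $\xi$ ends after $\kappa(\xi)$ letters. So the word can end at the top of $B$ only if an unfolding point occurs after exactly $2s$ letters. The unfolding points after the first occur at offsets $\kappa(x),\kappa(x)+d,\dots$, until one of these equals $s$.

If none equals $s$, they are all odd and miss $2s$. Otherwise $s\equiv\kappa(x)\pmod d$, and the offsets continue with $s+\kappa(y),\,s+\kappa(y)+d,\dots$. Meeting $2s$ would require $s\equiv\kappa(y)\pmod d$, which is impossible because $\kappa(x)\ne\kappa(y)$.

(b) Let $t$ be a recurrent segmentation of $T|_p$. Then $t$ occurs in $T$ at $p$ and at $pu$ for some $u\in U(t)$.

By (T1) and $T|_p\le t^\omega$, some node $v$ of $t$ has label $h_2$. The nodes $pv$ and $puv$ carry this label at different depths. So one of them lies in $T_0$, and hence $p$ does.

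If $t$ had a node $v$ with $|pv|=M$, then both $pv$ and $puv$ would have label $h_1$, contrary to (T2). So all nodes of $t$ have depth less than $M$.

Place $t^\omega$ at $p$. Among the $M$ consecutive nodes $\hat pb^i$, one must then be an unfolding point. All tests are attached there, so they appear with the same labels at the root of $t^\omega$. Thus $t^\omega(wz_0)\ne t^\omega(z_0)$ for every edge word $w$, and no edge word belongs to $U(t)^*$.

For a non-isolated vertex $x$, the word $x\sharp^{M-1}$ is a node of $t^\omega$ of depth $M$. It therefore has a prefix $x\sharp^{s(x)-1}\in U(t)$ with $1\le s(x)\le M$. If an edge $\{x,y\}$ had $s(x)=s(y)$, the corresponding edge word would lie in $U(t)^2$. So $s$ is a proper coloring, and isolated vertices can be colored arbitrarily. ∎

## VII. THE COMPLEXITY OF FOLDING

We use the theorem of Feige and Kilian [12], as derandomized by Zuckerman [13]. For every fixed $0<\delta<\frac12$, it is NP-hard to distinguish $n$-vertex graphs of chromatic number at most $n^\delta$ from those of chromatic number greater than $n^{1-\delta}$.

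Take $\delta=\frac13$ and $c=\lfloor n^{1/3}\rfloor$. If $K=O(\log n)$, then $M\le n^{2/3}$ for large $n$. Theorem 3 then maps the two kinds of graphs to:

- *positive instances*, in which $T$ has a $K$-fold segmentation;
- *negative instances*, in which no subframe of $T$ has a recurrent segmentation.

**Theorem 4 (Threshold Theorem)** Consider the segmentation problem with the labels and their directions as part of the input.

(a) For $k\ge1+\sqrt{\log_\theta N}$ it is solvable in polynomial time, and a segmentation is found if one exists. All $k$-fold segmentations have the same infinite unfolding.

(b) For every fixed $k\ge2$ it is NP-complete.

(c) Let $0<\varepsilon<1$ be fixed. If it is solvable for $k=\lfloor(1-\varepsilon)\sqrt{\log_\theta N}\rfloor$ in quasi-polynomial time $2^{(\log N)^{O(1)}}$, then every problem in NP is solvable in quasi-polynomial time.

**Proof:** A proposed segmentation $t\le T$ can be checked in polynomial time. One compares $T$ with $t^\omega$ and verifies that no hole of $T$ lies in the first $k$ rounds.

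(a) Here $k\ge2$. If no node of $T$ branches, then $T$ is a word and we try all its prefixes. Two 2-fold segmentations of lengths $p,q$ are periods of a word of length at least $p+q$. By [4], this word also has period $\gcd(p,q)$, so the infinite unfoldings agree.

Otherwise any $k$-fold segmentation has $r\ge2$ holes. The $r^k$ holes of its $k$th power are positions of $T$, so
$$r\le N^{1/k}\le\theta^{k-1}\le Q_k .$$
Apply Theorem 1 and check the result.

(b) The check above gives membership in NP. For hardness take $K=k$.

(c) Take $K=\lceil C\log_\theta n\rceil$ for a constant $C$. The reduction takes time $n^{O(\log n)}$. For an absolute constant $C_0$,
$$\log_\theta N\le K^2+C_0K\log_\theta n\le(1+C_0/C)K^2 .$$
Choose $C$ so that $(1-\varepsilon)^2(1+C_0/C)\le1$. Then $k\le K$. Also $k\ge2$ for large $n$, since $N\ge n$. So positive instances have a $k$-fold segmentation and negative instances have none. The composition of the reduction with the assumed algorithm takes quasi-polynomial time. ∎

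The procedure of [1] may also introduce a main program and sub-schemes. It obtains every equation from a valid recurrent segmentation of a subterm [1, Sect. V-A and Theorem 4]. Accordingly, we say that a scheme *folds* a set of initial programs if it explains them, has no nested calls and no mutual recursion, and each of its equations gives a valid recurrent segmentation of one of their subterms. Such a scheme is *substitution unique* if no other substitution terms in its recursive calls also give an explanation [1, Def. 1].

**Theorem 5 (Hardness of Folding)** It is NP-hard to decide whether two initial programs, over a signature given in the input, are folded by some scheme. This holds with or without the requirement of substitution uniqueness. For every fixed $K\ge2$, it holds even under the promise that each foldable input contains $K$ complete unfoldings of a single equation that folds it.

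**Proof:** Regard $T$ as a term, and give every $f$ one additional argument. Let this argument be the constant $0$ throughout the first initial program and the constant $1$ throughout the second. Both programs have frame $T$.

In a positive instance, form the body of an equation $G(x)$ from $t_\kappa$ by putting $x$ in the additional arguments and $G(x)$ in the holes. This equation folds both programs and has $K$ complete unfoldings in each. The first two rounds force every substitution term to yield $0$ for $x=0$ and $1$ for $x=1$. The only such term is $x$, so the scheme is substitution unique.

Conversely, a folding scheme has at least one equation. Without mutual recursion, some equation calls no other. Its frame is a recurrent segmentation of a subframe of $T$, and a negative instance has none. ∎

## VIII. CONCLUSION

Unless P = NP, the backtracking in [1] cannot be replaced by a complete polynomial-time method, even if any fixed number of complete unfoldings is supplied. For segmentation by one equation, about $\sqrt{\log_\theta N}$ complete unfoldings remove the need for search. No smaller constant factor does so unless NP has quasi-polynomial algorithms. Both bounds arise from the recurrence $w_{j+1}=2w_j+w_{j-1}$, which measures the cost of hiding a difference for one more round.

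The algorithm determines the recursion structure only and does not infer substitution terms. We leave open whether the hardness holds over a fixed signature, and where the threshold lies when sub-schemes are allowed.

## REFERENCES

[1] E. Kitzelmann, U. Schmid, M. Mühlpfordt, and F. Wysotzki, "Folding of finite program terms to recursive program schemes," in *Proc. 1st Int. IEEE Symp. Intelligent Systems*, 2002.

[2] P. D. Summers, "A methodology for LISP program construction from examples," *J. ACM*, vol. 24, 1977.

[3] E. Kitzelmann and U. Schmid, "Inductive synthesis of functional programs: An explanation based generalization approach," *J. Machine Learning Research*, vol. 7, pp. 429–454, 2006.

[4] N. J. Fine and H. S. Wilf, "Uniqueness theorems for periodic functions," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[5] D. Giammarresi, S. Mantaci, F. Mignosi, and A. Restivo, "Periodicities on trees," *Theoretical Computer Science*, vol. 205, 1998.

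[6] A. Ehrenfeucht and D. M. Silberger, "Periodicity and unbordered segments of words," *Discrete Mathematics*, vol. 26, 1979.

[7] F. Durand, "A characterization of substitutive sequences using return words," *Discrete Mathematics*, vol. 179, 1998.

[8] E. M. Gold, "Complexity of automaton identification from given data," *Information and Control*, vol. 37, 1978.

[9] L. Pitt and M. K. Warmuth, "The minimum consistent DFA problem cannot be approximated within any polynomial," *J. ACM*, vol. 40, 1993.

[10] J. Meleshko, P. Ochem, J. Shallit, and S. L. Shan, "Pseudoperiodic words and a question of Shevelev," arXiv:2207.10171, 2022.

[11] W. W. Cohen, "Pac-learning recursive logic programs: Negative results," *J. Artificial Intelligence Research*, vol. 2, 1995.

[12] U. Feige and J. Kilian, "Zero knowledge and the chromatic number," *J. Computer and System Sciences*, vol. 57, 1998.

[13] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, 2007.
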